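# EXACT INVARIANCE AT QUASI-POLYNOMIAL COST: RELU NETWORKS FOR EVERY FINITE GROUP IN EVERY DIMENSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Group averaging makes any network exactly invariant, but it multiplies the inference cost by the group scale $|G|$, which can be exponential in the input dimension $d$. This paper studies the cost of exact invariance when depth is unrestricted. We prove that (1) every finite group $G\le \mathrm{GL}(\mathbb R^d)$ has a ReLU network of size $2^{\mathrm{polylog}\,d}\cdot\mathrm{polylog}\,|G|$ that is invariant on all of $\mathbb R^d$ and separates all orbits, with size polynomial in $d$ and $\log|G|$ when $G$ is solvable; (2) with this additive overhead and $2d-1$ copies of any backbone, one obtains an invariant network that reproduces every invariant backbone and never increases the uniform error against an invariant target; and (3) separating orbits requires $\log_2|G|$ neurons, and for permutation groups it has a network of polynomial description length if and only if string canonization under those groups has polynomial-size circuits. The remaining quasi-polynomial dependence on $d$ is thus tied to graph isomorphism. These results are summarized in a cheap-lunch theorem: the price of exact invariance grows only polylogarithmically with the group scale.

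## 1 INTRODUCTION

Neural networks for images, point clouds, molecules, and graphs are routinely designed to respect a symmetry group $G$ (Cohen & Welling, 2016). Two universal designs are available for every finite group: layer-wise equivariance with regular hidden representations (Ravanbakhsh, 2020), and group averaging. Both pay a factor $|G|$ in inference. For graphs on $k$ nodes, this factor is $k!$.

Anonymous (n.d.) analyzed this cost for two-layer ReLU networks. That work observes that $G$ permutes the active hyperplanes of an invariant function, so that dropping the equivariant constraints saves at most a factor of two. It also draws an informal no-free-lunch theorem for all ReLU networks, according to which the required computation grows with the group scale. The rate of growth is left open. A deep network can have exponentially more active hyperplanes than neurons, so counting them does not settle it.

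This paper bounds the cost of exact invariance for all finite groups, uniformly in the dimension.

We first construct a *folding family*: $2d-1$ invariant maps, a majority of which send any given input to a point of its own orbit. The main theorem is that ReLU networks of size $2^{\mathrm{polylog}\,d}\cdot\mathrm{polylog}\,|G|$ compute such a family. The family separates all orbits. We know of no earlier continuous orbit-separating map for general finite groups, or even for real-weighted graphs, that can be evaluated at quasi-polynomial cost.

The proof uses the canonization algorithm of Babai (2019), and has to overcome two obstacles. First, that algorithm handles permutation groups of small degree, while a planar rotation of prime order $p$ has no faithful action on fewer than $p$ points. Second, a canonization algorithm branches on exact ties, while a ReLU network is continuous and must remain invariant at every real input.

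We then examine whether the bound can be improved. Logarithmic dependence on $|G|$ is necessary. For permutation groups, polynomial dependence on $d$ is equivalent to polynomial-size circuits for discrete canonization.

Finally, we replace the average over $|G|$ transformed inputs by a median over $2d-1$ folded inputs. This operator preserves continuity and fixes all invariant functions, as group averaging does. It gives a quantitative answer to the no-free-lunch question.

## 2 RELATED WORK

**Obtaining invariance.** Three lines of work are closest to this paper.

(1) *Averaging and canonicalization.* Frames (Puny et al., 2022) and canonicalization (Kaba et al., 2023) avoid summing over the whole group. Dym et al. (2024) show that they can destroy continuity, and construct weighted frames for particular actions on point clouds. Tahmasebi & Weber (2025) prove that input-independent averaging needs linearly many terms in $|G|$ to enforce exact symmetry.

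(2) *Separating invariants.* Dym & Gortler (2022) reduce a separating family to $2d+1$ invariants, which are efficient when the original family is. Max filters (Cahill et al., 2022) and sorted coorbits (Balan & Tsoukanis, 2023) apply to all finite orthogonal groups, but in general they optimize or sort over the group.

(3) *Discrete canonization.* Strings can be canonized under solvable permutation groups in polynomial time (Babai & Luks, 1983), and under all permutation groups in quasi-polynomial time (Babai, 2019). Applied to real vectors, these procedures are discontinuous.

**The cost of equivariance.** Agrawal & Ostrowski (2022) and Chen et al. (2026) study two-layer networks. Shahverdi et al. (2026) show that identifiable equivariant networks are layer-wise equivariant. Siegel et al. (2026) obtain approximation rates for particular equivariant architectures. The graph results in *The Cost of Symmetry* (2026) give small overhead for targets that respect Weisfeiler–Leman equivalence. The networks below impose no such restriction on the target, and their hidden layers are not required to be equivariant.

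**Borrowed ideas.** Folding the plane by reflections appears in Ben-Tal & Nemirovski (2001) and Montúfar et al. (2014). The level-set decomposition is that of Lovász (1983). Medians remove exceptional regions in Lu et al. (2021). The analysis of primitive linear groups follows Collins (2008) and Green (2020). The passage from invariants to canonical forms is due to Gurevich (1997).

## 3 PRELIMINARIES

Write $[k]=\{1,\dots,k\}$ and $\sigma(t)=\max(t,0)$. Logarithms have base two, and implied constants are absolute. Throughout, $G$ is a finite subgroup of $\mathrm{GL}(\mathbb R^d)$. A map $E$ is *invariant* if $E(gx)=E(x)$ for all $g$ and $x$. It is a *complete invariant* if $E(x)=E(y)$ holds exactly when $y\in Gx$.

Let $\zeta=e^{2\pi\mathrm i/N}$. The wreath product $\Gamma=\mathbb Z_N\wr\mathrm{Sym}(n)$ consists of pairs $(\pi,a)$ acting on $\Omega=[n]\times\mathbb Z_N$ by
$$(i,j)\mapsto(\pi(i),j+a_i).$$
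We call the elements of $\Omega$ *atoms* and the sets $\{i\}\times\mathbb Z_N$ *fibers*. Elements of $\Gamma$ with $\pi=1$ are *diagonal*. Put $e_{(i,j)}=\zeta^je_i\in\mathbb C^n$. The *monomial action* of $\Gamma$ on $\mathbb C^n$ is the linear action with $ge_\omega=e_{g\omega}$.

For a group $K$ acting on a finite set, a *canonical placement* assigns to each point $w$ an element $\lambda(w)\in K$ such that $\lambda(w)w$ depends only on the orbit $Kw$.

**Fact 3.1** (Luks, 1982; Babai & Luks, 1983; Babai, 2016; 2019). *Given generators of $K\le\mathrm{Sym}(\Delta)$, a deterministic algorithm computes a canonical placement for strings $w:\Delta\to[|\Delta|]$, together with generators of the stabilizer of $w$. Its time is $2^{(\log|\Delta|)^{O(1)}}$ times a polynomial in the input length. For solvable $K$, polynomial time suffices.*

Larger ordered alphabets are handled by replacing each letter with its rank among the letters that occur.

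## 4 MAIN RESULTS

This section defines the cost measure and folding families, and states the upper bound. It then turns to lower bounds and to the cheap-lunch theorem.

### 4.1 PROBLEM SETTINGS AND MEASUREMENTS

**ReLU networks.** A network is a directed acyclic graph in which each non-input node computes an affine function of its predecessors, possibly followed by $\sigma$. Nodes that apply $\sigma$ are *neurons*. The *size* is the number of nodes and edges, and so bounds the arithmetic cost of inference. Minima, maxima, and absolute values have constant size, and sorting $m$ numbers has size $O(m^2)$. When all weights are rational, the *description length* is the size plus the total bit length of the weights.

**Folding.** A continuous invariant map with $Y(x)\in Gx$ for all $x$ need not exist. For $G=\{\pm I\}$ on $\mathbb R^2$, the sign in $Y(x)=\pm x$ would be constant away from the origin, which contradicts invariance. We therefore ask only for a majority.

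**Definition 4.1** (Folding family). A folding family for $G$ consists of invariant maps $Y_1,\dots,Y_{2d-1}:\mathbb R^d\to\mathbb R^d$ such that, for every $x\in\mathbb R^d$, at least $d$ indices $a$ satisfy $Y_a(x)\in Gx$.

### 4.2 FOLDING FAMILIES OF QUASI-POLYNOMIAL SIZE

**Theorem 4.2.** *There is an absolute constant $c$ such that every finite $G\le\mathrm{GL}(\mathbb R^d)$ has a folding family computed by a bias-free ReLU network of size at most*
$$T(G)=2^{\,c(\log 2d)^c}\,(\log 2|G|)^c .$$
*If $G$ is solvable, one may take $T(G)=(2d\log 2|G|)^c$.*

Finite groups of rational matrices have order at most $3^{d^2}$. For these groups, including all permutation groups, the bound is therefore $2^{\mathrm{polylog}\,d}$ regardless of the group.

**Corollary 4.3.** *The network $Y=(Y_1,\dots,Y_{2d-1})$ is a complete invariant. Moreover, there are constants $A,A'>0$, depending on the network, such that for all $x,y$,*
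$$A\min_{g\in G}\|gx-y\|\le\|Y(x)-Y(y)\|\le A'\min_{g\in G}\|gx-y\| .$$

**Example 4.4.** *Let $\mathrm{Sym}(k)$ permute the rows and columns of real $k\times k$ matrices simultaneously. One ReLU network of size $2^{\mathrm{polylog}\,k}$ gives equal outputs on two weighted graphs exactly when they are isomorphic. No bound on the precision of the edge weights is needed.*

### 4.3 CAN THE COST BE LOWERED?

The dependence on $|G|$ cannot be removed, even in the plane, where finite rotation groups have unbounded order.

**Theorem 4.5.** *For every finite $G\le\mathrm{GL}(\mathbb R^d)$, a ReLU network computing a complete invariant has at least $\log|G|$ neurons.*

For permutation groups, the dependence on $d$ is governed by a discrete problem.

**Theorem 4.6.** *For any family of groups $G_d\le\mathrm{Sym}(d)$ acting on $\mathbb R^d$ by permuting coordinates, the following are equivalent:*

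*(1) A canonical placement for strings in $[d]^d$ has Boolean circuits of polynomial size.*

*(2) A folding family has ReLU networks of polynomial description length.*

*(3) A complete invariant on $\mathbb R^d$ has ReLU networks of polynomial description length.*

In particular, achieving polynomial description length in Example 4.4 would put graph isomorphism in $\mathsf{P/poly}$.

### 4.4 INVARIANCE CHEAP-LUNCH THEOREM

Fix the family of Theorem 4.2. The *group median* of $f:\mathbb R^d\to\mathbb R$ is
$$[\mathcal Mf](x)=\operatorname{median}\big(f(Y_1(x)),\dots,f(Y_{2d-1}(x))\big).$$

**Theorem 4.7** (Invariance cheap-lunch theorem). *For every finite $G\le\mathrm{GL}(\mathbb R^d)$ and every $f$:*

*(1) $\mathcal Mf$ is invariant, is continuous if $f$ is, and equals $f$ if $f$ is invariant.*

*(2) For every invariant target $h$ and invariant set $X$, we have $\sup_X|\mathcal Mf-h|\le\sup_X|f-h|$.*

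*(3) If $f$ is a ReLU network of size $s$, then $\mathcal Mf$ is a ReLU network of size at most $(2d-1)s+T(G)+O(d^2)$.*

The theorem also yields equivariant networks when $G$ permutes $d'$ output coordinates. Choose a coordinate $o$ in each orbit, let $\mathcal M_o$ be the group median of its stabilizer, and set $F_{go}(x)=[\mathcal M_of_o](g^{-1}x)$. Then $F$ is well defined and equivariant, and it equals $f$ whenever $f$ is equivariant. The size bound is multiplied by $d'$.

## 5 PROOF SKETCH

This section derives Theorem 4.2 from four lemmas and outlines the remaining arguments. All deferred proofs are in Appendix A.

### 5.1 PROOF SKETCH OF THEOREM 4.2

**Stage 1. Pass to a monomial action.**

**Lemma 5.1.** *There are an integer $n\le2^{O(\log^2 2d)}$, an embedding $G\le\mathbb Z_N\wr\mathrm{Sym}(n)$ with $N=4|G|$, and equivariant real-linear maps $J:\mathbb R^d\to\mathbb C^n$ and $\Pi:\mathbb C^n\to\mathbb R^d$ with $\Pi J=I$. If $G$ is solvable, then $n\le d^{O(1)}$.*

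The later stages use only that $4$ divides $N$. The rays through the powers of $\zeta$ cut the plane into sectors. Hence there is a unique expansion
$$Jx=\sum_{\omega\in\Omega}u_x(\omega)e_\omega$$
with $u_x\ge0$ whose support is *admissible*, meaning that it meets each fiber in a subset of two adjacent atoms. By uniqueness, $u_{gx}(g\omega)=u_x(\omega)$.

Let $m=2n$, let $v_1\ge\dots\ge v_m$ be the $m$ largest values of $u_x$, and put $v_{m+1}=0$. Define the *gaps* $t_k=v_k-v_{k+1}$. When $t_k>0$, define the level set $S_k=\{\omega:u_x(\omega)\ge v_k\}$. With $e(S)=\sum_{\omega\in S}e_\omega$, we have
$$Jx=\sum_{k:\,t_k>0}t_k\,e(S_k),\qquad t_k(gx)=t_k(x),\qquad S_k(gx)=gS_k(x).\tag{1}$$

**Stage 2. Canonize the level sets one at a time.** Call a tuple of at most $m$ subsets of $\Omega$ admissible if its union is admissible. Such a tuple is stored by listing its atoms in binary. Fact 3.1 cannot be applied directly to $\Omega$, because $|\Omega|\ge|G|$.

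**Lemma 5.2.** *There is a map $w\mapsto w^*$ on admissible tuples such that $w^*\in Gw$, $(gw)^*=w^*$, and $(w_{\le l})^*=(w^*)_{\le l}$ for every prefix $w_{\le l}$. It has Boolean circuits of size $B\le2^{(\log 4n)^{O(1)}}(\log N)^{O(1)}$. If $G$ is solvable, then $B\le(n\log N)^{O(1)}$.*

**Stage 3. Make the canonization continuous.** Fix *priorities* $\theta\in[1,2]^m$ and a number $\eta\in(0,1]$. Sort the products $\theta_kt_k$ as $\tau_1\ge\dots\ge\tau_m$, put $\tau_{m+1}=0$, and define the margins
$$\delta_l=\tfrac12\min_{h\le l}(\tau_h-\tau_{h+1}).$$
If $\delta_l>0$, there are unique indices $k(1),\dots,k(l)$ with $\theta_{k(h)}t_{k(h)}=\tau_h$, and their gaps are positive. Let $S^*_l$ be the last entry of $(S_{k(1)},\dots,S_{k(l)})^*$. Define
$$Y_\theta(x)=\Pi\sum_{l:\,\delta_l>0}\min\{t_{k(l)},\,2\delta_l/\eta\}\;e(S_l^*).\tag{2}$$
By (1) and Lemma 5.2, each of $\delta_l$, $k(l)$, and $S_l^*$ is invariant. Hence $Y_\theta$ is invariant at every input. The $l$-th term vanishes whenever the discrete choices behind it become ambiguous, and this allows a small network to compute it exactly.

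**Lemma 5.3.** *The map $Y_\theta$ is computed by a bias-free ReLU network of size $(n\log N)^{O(1)}B$.*

**Stage 4. Choose priorities that rarely tie.** Call $x$ *separated for $\theta$* if
$$|\theta_kt_k-\theta_{k'}t_{k'}|\ge\eta\max\{\theta_kt_k,\theta_{k'}t_{k'}\}\qquad\text{whenever }k\ne k'\text{ and }t_k,t_{k'}>0 .$$

**Lemma 5.4.** *There are a power of two $\eta\in(0,1]$ with $\log(1/\eta)=O(d\log(nN))$, and priorities $\theta^1,\dots,\theta^{2d-1}$ whose entries are multiples of $\eta$, such that every $x\in\mathbb R^d$ is separated for at least $d$ of them.*

Suppose that $x$ is separated for $\theta$ and has $L$ positive gaps. For $h\le l\le L$, we have $\tau_h-\tau_{h+1}\ge\eta\tau_h\ge\eta\tau_l$. Thus $2\delta_l/\eta\ge\tau_l\ge t_{k(l)}$, and the coefficient in (2) is $t_{k(l)}$. For $l>L$, we have $\delta_l=0$.

By the prefix property, a single $g\in G$ satisfies $S_l^*=gS_{k(l)}$ for all $l\le L$. Therefore (1) gives
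$$Y_\theta(x)=\Pi gJx=gx .$$
The maps $Y_{\theta^a}$ thus form a folding family. Lemmas 5.1–5.3 give the size bounds, which proves Theorem 4.2.

### 5.2 PROOF SKETCH OF THEOREMS 4.5–4.7

Theorem 4.5 holds because an activation region of a complete invariant contains at most one point of each orbit. For Theorem 4.6, the construction above turns a circuit into a network, and marking coordinates one at a time turns a network back into a circuit. Theorem 4.7 holds because a median lies in every interval that contains a majority of its arguments.

## 6 CONCLUSION

For every finite linear group, exact invariance and complete orbit separation can be achieved by ReLU networks whose size is quasi-polynomial in the dimension and polylogarithmic in the group scale. Solvable groups need only polynomial size. For permutation groups, the continuous problem has polynomial-length solutions exactly when discrete canonization does.

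The results concern exact arithmetic. The networks are deep, their weights can be exponentially large, and no claim is made about training or numerical stability. It remains open whether the equivalence in Theorem 4.6 extends to all linear representations, where Lemma 5.1 loses a quasi-polynomial factor.

## REFERENCES

D. Agrawal and J. Ostrowski. A classification of $G$-invariant shallow neural networks. *NeurIPS*, 2022.

Anonymous. Intrinsic computational complexity of equivariant neural networks. Manuscript under double-blind review, n.d.

M. Aschbacher. *Finite Group Theory*, second edition. Cambridge University Press, 2000.

L. Babai. Graph isomorphism in quasipolynomial time. *STOC*, 2016.

L. Babai. Canonical form for graphs in quasipolynomial time: preliminary report. *STOC*, 2019.

L. Babai and E. M. Luks. Canonical labeling of graphs. *STOC*, 1983.

R. Balan and E. Tsoukanis. $G$-invariant representations using coorbits: bi-Lipschitz properties. Preprint, 2023.

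A. Ben-Tal and A. Nemirovski. On polyhedral approximations of the second-order cone. *Mathematics of Operations Research*, 2001.

J. Cahill, J. W. Iverson, D. G. Mixon, and D. Packer. Group-invariant max filtering. Preprint, 2022.

Y. Chen, T. Qin, X. Tian, F. He, and D. Tao. Drawback of enforcing equivariance and its compensation via the lens of expressive power. *TMLR*, 2026.

T. Cohen and M. Welling. Group equivariant convolutional networks. *ICML*, 2016.

M. J. Collins. Bounds for finite primitive complex linear groups. *Journal of Algebra*, 2008.

*The Cost of Symmetry: Universality and Hardness for Permutation-Invariant Neural Networks.* arXiv:2612.30403, 2026.

N. Dym and S. J. Gortler. Low dimensional invariant embeddings for universal geometric learning. arXiv:2205.02956, 2022.

N. Dym, H. Lawrence, and J. W. Siegel. Equivariant frames and the impossibility of continuous canonicalization. *ICML*, 2024.

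B. Green. On the width of transitive sets: bounds on matrix coefficients of finite groups. *Duke Mathematical Journal*, 2020.

Y. Gurevich. From invariants to canonization. *Bulletin of the EATCS*, 1997.

S.-O. Kaba, A. K. Mondal, Y. Zhang, Y. Bengio, and S. Ravanbakhsh. Equivariance with learned canonicalization functions. *ICML*, 2023.

R. Kannan and A. Bachem. Polynomial algorithms for computing the Smith and Hermite normal forms of an integer matrix. *SIAM Journal on Computing*, 1979.

P. Kleidman and M. Liebeck. *The Subgroup Structure of the Finite Classical Groups*. Cambridge University Press, 1990.

V. Landazuri and G. M. Seitz. On the minimal degrees of projective representations of the finite Chevalley groups. *Journal of Algebra*, 1974.

L. Lovász. Submodular functions and convexity. In *Mathematical Programming: The State of the Art*, 1983.

J. Lu, Z. Shen, H. Yang, and S. Zhang. Deep network approximation for smooth functions. *SIAM Journal on Mathematical Analysis*, 2021.

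E. M. Luks. Isomorphism of graphs of bounded valence can be tested in polynomial time. *Journal of Computer and System Sciences*, 1982.

O. Manz and T. R. Wolf. *Representations of Solvable Groups*. Cambridge University Press, 1993.

G. Montúfar, R. Pascanu, K. Cho, and Y. Bengio. On the number of linear regions of deep neural networks. *NeurIPS*, 2014.

O. Puny, M. Atzmon, H. Ben-Hamu, E. J. Smith, I. Misra, A. Grover, and Y. Lipman. Frame averaging for invariant and equivariant network design. *ICLR*, 2022.

R. Rado. A theorem on independence relations. *Quarterly Journal of Mathematics*, 1942.

S. Ravanbakhsh. Universal equivariant multilayer perceptrons. *ICML*, 2020.

Á. Seress. *Permutation Group Algorithms*. Cambridge University Press, 2003.

V. Shahverdi, G. L. Marchetti, G. Bökman, and K. Kohn. Identifiable equivariant networks are layerwise equivariant. *ICML*, 2026.

J. W. Siegel, S. Hordan, H. Lawrence, A. Syed, and N. Dym. Quantitative approximation rates for group equivariant learning. arXiv:2602.20370, 2026.

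Y. Sverdlov, Y. Davidson, N. Dym, and T. Amir. FSW-GNN: a bi-Lipschitz WL-equivalent graph neural network. Preprint, 2024.

B. Tahmasebi and M. Weber. Achieving approximate symmetry is exponentially easier than exact symmetry. arXiv:2512.11855, 2025.

## A APPENDIX

### A.1 PROOF OF LEMMA 5.1

We show that, for an irreducible complex representation $V$ of dimension at most $d$, some subgroup $K$ of index $2^{O(\log^22d)}$ has a common eigenvector in $V$.

This suffices. If $K$ acts on that vector by the character $\chi$, Frobenius reciprocity embeds $V$ in $\mathrm{Ind}_K^G\chi$. The latter is monomial, with $|G|$-th roots of unity as nonzero entries. Summing over the constituents of $\mathbb C^d$ gives $J$, and averaging a left inverse over $G$ gives $\Pi$.

**Reduction to primitive groups.** The representation $V$ is induced from a primitive representation of a subgroup of index at most $d$. At the cost of this factor, we may assume that $G\le\mathrm{GL}(V)$ is primitive. By Clifford's theorem, the restriction of $V$ to any normal subgroup is then a multiple of one irreducible. In particular, every abelian normal subgroup lies in the cyclic group $Z$ of scalars in $G$.

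**The Fitting subgroup.** Let $F$ be the Fitting subgroup. If its nilpotency class were $b\ge3$, the term $\gamma_{b-1}(F)$ of its lower central series would be abelian and normal in $G$. It would then be central, which is impossible. Hence $F'\le Z(F)=Z$.

Every element of $F\setminus Z$ is therefore conjugate to a different scalar multiple of itself, and has trace zero. Representatives of distinct cosets of $Z$ are consequently linearly independent, so $|F/Z|\le d^2$.

Every solvable group $H$ satisfies $|H|\le|F(H)|^{13/4}$, by the theorems of Gaschütz and Pálfy–Wolf (Manz & Wolf, 1993, §§1 and 3). Since $F(G/Z)=F/Z$, the choice $K=Z$ settles the solvable case.

In general, $F$ is generated by $Z$ and at most $2\log d$ further elements. Let $y$ be one of them, with order $o\le d^2$ modulo $Z$. A conjugate of $y$ lies in one of at most $d^2$ cosets of $Z$. Its $o$-th power is $y^o$, which leaves at most $o$ choices in each coset. Thus
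$$[G:C_G(F)]\le d^{\,8\log d}.$$

**The components.** Let $L_1,\dots,L_r$ be the components of $G$, with simple quotients $\bar L_i$, and let $E=L_1\cdots L_r$. The components commute with each other and with $F$, and $C_G(FE)\le FE$ (Aschbacher, 2000, §31). Hence $C_G(FE)=Z$.

An irreducible $E$-submodule of $V$ has the form $W_1\otimes\dots\otimes W_r$, where $W_i$ is a faithful irreducible $L_i$-module of dimension $d_i\ge2$. Thus $\sum_i\log d_i\le\log d$ and $r\le\log d$.

Suppose that $g$ centralizes $F$, normalizes every $L_i$, and induces an inner automorphism on every $\bar L_i$. After multiplication by an element of $E$, it acts trivially on every $\bar L_i$, and hence on every $L_i$, since these groups are perfect. So $g\in ZE$. It follows that
$$[G:ZE]\le d^{\,8\log d}\;r!\prod_i|\mathrm{Out}(\bar L_i)| .$$

We claim that $|\mathrm{Out}(\bar L_i)|\le2^{O(\log^2d_i)}$, and that some $K_i\le L_i$ of index $2^{O(\log^2d_i)}$ has a common eigenvector in $W_i$. Given the claim, $K=ZK_1\cdots K_r$ has a common eigenvector in $V$. It has the required index because $\sum_i\log^2d_i\le\log^2d$.

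**Proof of the claim.** We use the classification of finite simple groups and the degree bounds in Kleidman & Liebeck (1990, §5.3). Any finite list of simple groups is covered by $K_i=Z(L_i)$.

For Lie type of rank $b$ over $\mathbb F_q$, we have $d_i\ge q^{\Omega(b)}$ (Landazuri & Seitz, 1974) and $|\mathrm{Aut}(\bar L_i)|\le q^{O(b^2)}$. For the double cover of $\mathrm{Alt}(k)$, we have $d_i\ge2^{\Omega(k)}$. In both cases $|\mathrm{Aut}(\bar L_i)|\le2^{O(\log^2d_i)}$, so $K_i=Z(L_i)$ again works.

It remains to treat $L_i=\mathrm{Alt}(k)$ with $k\ge9$. Here $|\mathrm{Out}(L_i)|=2$ and $k=O(d_i)$. The module $W_i$ is a constituent of a Specht module $S^\mu$ of dimension at most $2d_i$. Let $h=k-\max(\mu_1,\mu_1')$ be the number of boxes outside a longest row or column.

If $h\ge1$, there are at least two ways to remove two boxes from $\mu$ in succession, and each lowers $h$ by at most two. The branching rule and induction give $\dim S^\mu\ge2^{h/2}$. Hence $h\le2\log(2d_i)$.

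The branching rule also shows that $S^\mu$ contains the trivial or sign representation of $\mathrm{Sym}(k-h)$. The $\mathrm{Alt}(k)$-constituents of $S^\mu$ are conjugate under $\mathrm{Sym}(k)$, so some conjugate of $\mathrm{Alt}(k-h)$ fixes a nonzero vector in $W_i$. Its index is at most $k^h\le2^{O(\log^2d_i)}$. ∎

### A.2 PROOF OF LEMMA 5.2

We describe a deterministic algorithm that is supplied with generators of $G$ and the factorization of $N$. It converts to circuits with polynomial overhead.

**Computing in $\Gamma$.** Let $K\le\Gamma$ be given by generators, together with their action on a set $\Delta$. The following tasks take time polynomial in $n$, $|\Delta|$, $\log N$, and the number of generators:

- finding generators of the diagonal subgroup of $K$;
- lifting an element of the image of $K$ in $\mathrm{Sym}(\Delta)$, or finding the preimage of a subgroup;
- reducing the generating set to $O(n^2)$ elements.

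To see this, apply the Schreier–Sims algorithm to the image of $K$ in $\mathrm{Sym}([n]\sqcup\Delta)$ (Seress, 2003). It solves the lifting problems within this image. It also expresses the elements of the image, and a set of defining relators, as straight-line programs in the generators. We evaluate these programs in $\Gamma$.

The relators give diagonal elements whose normal closure is the kernel. Subgroups of $\mathbb Z_N^n$ are handled by Hermite normal forms (Kannan & Bachem, 1979). They need at most $n$ generators and their chains have length at most $n\log N$, so this normal closure is found in polynomial time. Taking $\Delta=\emptyset$ gives the first and third tasks.

**Step 1. Reduce placement to prime layers.** Let $w$ be admissible, and let $I\subseteq[n]$ index the fibers that it meets. In such a fiber, its atoms are $\{j\}$ or $\{j,j+1\}$. Call $\phi_i=j$ the *anchor*, which is unique because $N\ge4$. Label the fiber by recording which sets of $w$ contain the atoms $j$ and $j+1$, and give empty fibers a blank label.

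The labels and anchors determine $w$. An element $(\pi,a)$ permutes the labels and moves the anchor $\phi_i$ to $\phi_i+a_i$ in fiber $\pi(i)$.

Choose $1=N_0\mid N_1\mid\dots\mid N_R=N$ with prime quotients. Let $w_r$ consist of the labels and the anchors modulo $N_r$. After round $r$, the algorithm will have moved $w$ within its orbit so that $w_r$ depends only on that orbit. It will also have generators of $K_r=\mathrm{Stab}_G(w_r)$ that depend only on the orbit.

Round $0$ applies Fact 3.1 to the string of labels. The stabilizer is then computed from the resulting canonical string.

For round $r+1$, let $p=N_{r+1}/N_r$. Write $\phi_i\equiv\bar\phi_i+N_ry_i\pmod{N_{r+1}}$, where $0\le\bar\phi_i<N_r$ and $y\in\mathbb F_p^I$. An element $g=(\pi,a)$ of $K_r$ acts on these digits by
$$(gy)_{\pi(i)}=y_i+(\bar\phi_i+a_i-\bar\phi_{\pi(i)})/N_r \pmod p.$$
Two inputs in the same $G$-orbit now have the same $w_r$, so their digit vectors lie in the same $K_r$-orbit. It therefore suffices to place $y$ canonically under $K_r$ and to compute the stabilizer of the result.

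**Step 2. Small primes.** If $p\le n$, apply Fact 3.1 to the action of $K_r$ on $I\times\mathbb F_p$ and the indicator string of $\{(i,y_i):i\in I\}$. This action has degree at most $n^2$. Lift the placement, and the stabilizer of the canonical string, to $K_r$.

**Step 3. Large primes.** Suppose $p>n$. The diagonal subgroup $D$ of $K_r$ acts on $\mathbb F_p^I$ by the translations in some subspace $U$. This subspace is preserved by the coordinate permutations $\pi_g$ for $g\in K_r$.

The group $K_r/D$ acts affinely on $\mathbb F_p^I/U$. Its order divides $n!$ and is prime to $p$, so averaging an orbit gives a fixed point $y_0+U$. Maschke's theorem gives a matrix $P$ with
$$P\pi_g=\pi_gP\quad(g\in K_r),\qquad PU=0,\qquad \operatorname{im}(\mathrm{id}-P)\subseteq U .$$
Both $y_0$ and $P$ can be found by solving linear systems written from the generators of $K_r$. Since $\ker P=U$, the map $\Phi(y)=P(y-y_0)$ satisfies
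$$\Phi(gy)=\pi_g\Phi(y),\qquad \Phi(y)=\Phi(y')\iff y-y'\in U .$$

Apply Fact 3.1 to the string $\Phi(y)$ on $I$, and lift the placement to $g\in K_r$. The coset $gy+U$ depends only on the orbit. By linear algebra, find an element of $D$ that moves $gy$ to the lexicographically first vector $y^*$ of this coset.

To find the stabilizer of $y^*$, first compute the stabilizer $K'\le K_r$ of the string $\Phi(y^*)$. Multiply each generator of $K'$ by an element of $D$ so that it fixes $y^*$. Then add generators of the kernel of $D\to U$, which is again found by linear algebra. The resulting group fixes $y^*$, maps onto $K'/D$, and contains $D\cap\mathrm{Stab}(y^*)$. It is therefore the full stabilizer.

In both cases, the new generators are computed from canonical data alone, and we reduce their number after each round. There are at most $1+\log N$ rounds. The product of the elements applied is a canonical placement $\lambda(w)$. If $G$ is solvable, so is every group passed to Fact 3.1.

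**Step 4. Make prefixes consistent.** Define $w^*$ by induction on the length, starting with the empty tuple. Let $u=\lambda(w)w$, and obtain $w'$ and $u'$ by deleting the last entries of $w$ and $u$. Set
$$w^*=\lambda(w'^*)^{-1}\lambda(u')\,u .$$
This lies in $Gw$. It depends only on $u$ and $w'^*$, hence only on $Gw$. Since $u'$ and $w'^*$ lie in one orbit, $\lambda(u')u'=\lambda(w'^*)w'^*$, so deleting the last entry of $w^*$ gives $w'^*$. The recursion uses $O(m)$ placements. ∎

### A.3 PROOF OF LEMMA 5.3

**Step 1. Simulate circuits at a variable scale.** Represent a bit $b$ at scale $\delta\ge0$ by the number $\delta b$. Conjunction is the minimum, negation is subtraction from $\delta$, and the constant one is $\delta$. A Boolean circuit $C$ thus gives a bias-free network of proportional size that maps $(\delta,\delta b)$ to $\delta C(b)$. This identity also holds when $\delta=0$.

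**Step 2. Read the atoms.** Let $z$ be one coordinate of $Jx$. Its sector is bounded by an even ray and an odd ray. Let $w_0,w_1\ge0$ be the corresponding coefficients. Set $b_0=N/2$ and $b_{h+1}=\lceil b_h/2\rceil$, stopping at $b_H=1$. Starting from $z_0=z$, compute
$$z_{h+1}=z_h-2\mathrm i\,\zeta^{b_h}\,\sigma\big(\operatorname{Im}(z_h\zeta^{-b_h})\big),\qquad h=0,\dots,H .$$
On each sector, this step is either the identity or the reflection $\zeta^j\mapsto\zeta^{2b_h-j}$, which preserves parity. By induction, $z_{h+1}$ is zero or has argument in $[0,2\pi b_h/N]$. Hence $z_{H+1}=w_0+w_1\zeta$, and both coefficients are linear functions of $z_{H+1}$.

Fix a parity $\epsilon$ with $w_\epsilon>0$, and let $\zeta^{j_h}$ be the ray of that parity in the expansion of $z_h$. Let $b_h'\in\{b_h,b_h+1\}$ have the opposite parity. Since $4\mid N$, both rays of the line $\mathbb R\zeta^{b'_h}$ have that opposite parity. So $\zeta^{j_h}$ has distance at least $\sin(2\pi/N)$ from the line, and its sector lies on one side of the line. Consequently,
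$$\min\Big\{w_\epsilon,\ \frac{\sigma(\operatorname{Im}(z_h\zeta^{-b_h'}))}{\sin(2\pi/N)}\Big\}=w_\epsilon c_h,\qquad c_h=\mathbf 1\big[\operatorname{Im}\zeta^{j_h-b_h'}>0\big].$$
When $w_\epsilon=0$, the left side is zero.

If $\zeta^{j_h}$ is off the mirror $\mathbb R\zeta^{b_h}$, then $c_h$ records whether it is reflected, because no ray lies strictly between the two adjacent lines. If it is on the mirror, reflection fixes it. In either case, $j_h\equiv2b_h-j_{h+1}$ when $c_h=1$, and $j_h\equiv j_{h+1}$ when $c_h=0$. A circuit of size $(\log N)^{O(1)}$ therefore recovers $j_0$ from these bits and $j_{H+1}=\epsilon$.

We now have $m=2n$ *slots* $s=(i,\epsilon)$. Each has a weight $w_s$ and scaled bits $w_sc_{s,h}$, which describe its atom $\omega_s$ whenever $w_s>0$.

**Step 3. Read the level sets.** Sorting the slot weights gives all $v_k$ and $t_k$. Compute
$$a_{s,k}=\min\{t_k,\sigma(w_s-v_{k+1})\}\qquad\text{and}\qquad\min\{a_{s,k},\,w_sc_{s,h}\}.$$
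Suppose $t_k>0$. If $w_s\ge v_k$, then $\omega_s\in S_k$, and these quantities equal $t_k$ and $t_kc_{s,h}$. Otherwise $w_s\le v_{k+1}$, and they vanish. Together they form $t_kC_k$, where $C_k$ is a bit string from which a circuit of size $(n\log N)^{O(1)}$ recovers $S_k$. When $t_k=0$, they all vanish.

**Step 4. Order and canonize.** A second sort gives all $\tau_h$ and $\delta_l$. Fix $l$, and suppose $\delta_l>0$. For $h\le l$, every $k\ne k(h)$ satisfies $|\theta_kt_k-\tau_h|\ge2\delta_l$. Hence
$$\beta_{h,k}:=\sigma\big(\delta_l-|\theta_kt_k-\tau_h|\big)=\delta_l\,\mathbf 1[k=k(h)].$$
Also $t_{k(h)}\ge\tau_h/2\ge\delta_l$. Taking minima coordinatewise, we obtain
$$\sum_k\min\{\beta_{h,k},\,t_kC_k\}=\delta_l\,C_{k(h)} .$$

By Step 1, we can now decode these strings and run the circuit of Lemma 5.2 at scale $\delta_l$. We let it output, for each slot, a bit stating whether $S_l^*$ has an atom $(i,j)$ there, together with the binary digits of $j$. If $\delta_l=0$, all the $\beta_{h,k}$ and all these outputs vanish.

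**Step 5. Form the output.** Compute
$$q_l=\sum_k\min\{t_k,\,2\beta_{l,k}/\eta\}.$$
This is the coefficient in (2) when $\delta_l>0$, and it is zero otherwise. Since $q_l\le2\delta_l/\eta$, each output bit $b$ can be moved to scale $q_l$ by the identity $\min\{q_l,2\delta_lb/\eta\}=q_lb$.

For real $y$ with $|y|\le2q_l$, we have
$$by=\min\{\sigma(y),2q_lb\}-\min\{\sigma(-y),2q_lb\}.$$
In each slot, start with $z$ equal to $q_l$ times the presence bit. For the digit $b$ of $j$ with place value $2^h$, replace $z$ by $z+b(\zeta^{2^h}-1)z$. The last identity computes this update on real and imaginary parts, because $|z|\le q_l$ throughout. An occupied slot ends with the value $q_l\zeta^j$, and an empty slot with zero.

Summing over the slots gives $q_le(S_l^*)$. Summing over $l$ and applying $\Pi$ gives (2). The network uses $m$ copies of the canonization circuit and $(n\log N)^{O(1)}$ further nodes and edges, with no biases. ∎

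### A.4 PROOF OF LEMMA 5.4

Each coefficient $u_x(\omega)$ equals zero or one of two fixed linear forms in $x$. Hence there is a set $\mathcal L$ of at most $(2nN+1)^2$ nonzero linear forms on $\mathbb R^d$ such that every positive gap $t_k(x)$ equals $\ell(x)$ for some $\ell\in\mathcal L$.

**Step 1. Any $d$ ratios satisfy a multi-affine equation.** Let $\ell_a,\ell_a'\in\mathcal L$ for $a\in A$, where $|A|=d$. For $A'\subseteq A$, let $U(A')$ be the span of $\{\ell_a,\ell'_a:a\in A'\}$. Choose a minimal nonempty $A_0\subseteq A$ with $\dim U(A_0)\le|A_0|$. Such a set exists because $\dim U(A)\le d$.

Every proper nonempty subset $A'$ of $A_0$ has $\dim U(A')>|A'|$, and the forms are nonzero. Thus $\dim U(A_0)=|A_0|$.

Rado's theorem (Rado, 1942) states that a finite family of sets of vectors has an independent transversal if any $j$ of the sets span dimension at least $j$. So we can choose one of $\ell_a,\ell'_a$ for each $a\in A_0$ to obtain a basis of $U(A_0)$. The polynomial
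$$p(r)=\det\,(\ell_a-r_a\ell_a')_{a\in A_0},$$
computed in a basis of $U(A_0)$, therefore has a nonzero coefficient. It is affine in each variable.

Suppose that $\ell'_a(x)\ne0$ and $r_a=\ell_a(x)/\ell_a'(x)$ for all $a$. The forms $\ell_a-r_a\ell'_a$ all vanish at $x$, so they cannot span $U(A_0)$. Hence $p(r)=0$.

**Step 2. Random ratios avoid its zeros.** Draw all entries of $\theta^1,\dots,\theta^{2d-1}$ independently and uniformly from $[1,2]$. Fix a set $A\subseteq[2d-1]$ of size $d$, forms $\ell_a,\ell'_a\in\mathcal L$, and indices $k_a\ne k_a'$. The ratios $\rho_a=\theta^a_{k'_a}/\theta^a_{k_a}$ are independent, with densities at most $2$.

Suppose that $p$ vanishes in the box $\rho+[-4\eta,4\eta]^A$. A multi-affine polynomial attains its extreme values on a box at vertices, so $p$ has a zero on an edge of the box.

Consider one edge, in direction $a$, and condition on the other ratios. Almost surely, $p$ restricts along the line of this edge to a nonzero affine function, which has at most one root. The probability that this root is within $4\eta$ of $\rho_a$ is at most $16\eta$.

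There are $d2^{d-1}$ edges and at most $(2dm^2|\mathcal L|^2)^d$ choices of the fixed data. Since $d\le2n$, a union bound gives a power of two $\eta$ with $\log(1/\eta)=O(d\log(nN))$, and priorities for which none of these boxes contains a zero of its polynomial.

Round the priorities down to multiples of $\eta$. Each ratio moves by at most $2\eta$, so the boxes of radius $2\eta$ about the new ratios contain no zeros.

**Step 3. Conclude.** Suppose that some $x$ is not separated for $d$ of the priorities, indexed by $A$. For each $a\in A$, choose a violating pair $k_a,k_a'$, ordered so that $\theta^a_{k_a}t_{k_a}\le\theta^a_{k'_a}t_{k'_a}$. Dividing the violated inequality by $\theta^a_{k_a}t_{k'_a}$ gives
$$|t_{k_a}/t_{k_a'}-\rho_a|<\eta\rho_a\le2\eta .$$
By Step 1, the vector of gap ratios is a zero of the corresponding polynomial. This contradicts Step 2. ∎

### A.5 PROOFS OF COROLLARY 4.3 AND THEOREM 4.7

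Suppose $Y(x)=Y(y)$. Any two subsets of $[2d-1]$ of size at least $d$ intersect, so some $Y_a(x)=Y_a(y)$ lies in both $Gx$ and $Gy$. Thus $Y$ is complete.

For the Lipschitz bounds we use an argument of Sverdlov et al. (2024). The functions $\|Y(x)-Y(y)\|_1$ and $\min_g\|gx-y\|_1$ on $\mathbb R^{2d}$ are nonnegative, positively homogeneous, and piecewise linear, and they have the same zeros. Subdivide $\mathbb R^{2d}$ into finitely many simplicial cones on which both are linear. Comparing their values on the finitely many generating rays gives both bounds. Equivalence of norms completes the proof of Corollary 4.3.

For Theorem 4.7, invariance and continuity are inherited from the maps $Y_a$. At least $d$ of the values $f(Y_a(x))$ belong to $f(Gx)$, so
$$\min_{g\in G}f(gx)\le[\mathcal Mf](x)\le\max_{g\in G}f(gx).$$
This proves the rest of (1), and also (2). Attaching a copy of $f$ to each $Y_a$ and sorting the outputs proves (3). ∎

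### A.6 PROOF OF THEOREM 4.5

Let a network with $k$ neurons compute a complete invariant $E$. Recording which preactivations are positive partitions $\mathbb R^d$ into at most $2^k$ convex sets, on each of which $E$ is affine.

If two distinct points of one orbit lay in the same set, then $E$ would be constant on the segment between them. By completeness, that segment would lie in a finite orbit, which is impossible.

A finite union of proper subspaces does not cover $\mathbb R^d$, so some point has trivial stabilizer. Its orbit has $|G|$ points, and therefore $2^k\ge|G|$. ∎

### A.7 PROOF OF THEOREM 4.6

**(1) implies (2).** Run Section 5.1 with $n=d$ and $N=4$, taking $J$ to be the inclusion and $\Pi$ the real part. The group only permutes the fibers, so an admissible tuple is a string on $[d]$. After replacing letters by ranks, (1) supplies a placement. Step 4 of Appendix A.2 then gives $B=d^{O(1)}$. Since $\zeta=\mathrm i$, Lemma 5.4 shows that all weights in Appendix A.3 are dyadic rationals of polynomial bit length.

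**(2) implies (3).** Every folding family is a complete invariant, by the first paragraph of Appendix A.5.

**(3) implies (1).** A network $E$ of polynomial description length can be evaluated exactly on integer vectors in polynomial time. Indeed, the product of the denominators of its weights is a common denominator for all intermediate values, and the numerators have polynomial bit length.

We now follow Gurevich (1997). Start from $x\in[d]^d$. In round $h=1,\dots,d$, add $hd$ to one coordinate that is still at most $d$. Choose this coordinate so that the value of $E$ on the resulting vector is lexicographically least. Tied choices give the same orbit, because $E$ is complete. By induction, the orbit of the final vector $\tilde x$ depends only on the orbit of $x$.

The entries of $\tilde x$ are distinct. A stabilizer chain therefore finds, in polynomial time, the element $g\in G_d$ for which $g\tilde x$ is lexicographically least. The vector $g\tilde x$ depends only on the orbit of $x$, and its entries modulo $d$ determine $gx$. Thus $\lambda(x)=g$ is a canonical placement. ∎
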